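\documentclass[wcp]{jmlr}

\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{When stacked conformal prediction needs a calibration sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stacked conformal prediction calibrates a linear meta-learner on the out-of-fold predictions used to train it. We prove a limit on every procedure that works from the same model fits. With $n$ observations, $K$ folds and more than $n/K$ base-learners, any distribution-free coverage guarantee, however weak, forces the expected size of the prediction set above a constant independent of $n$, on a problem that the stack predicts without error. The threshold is sharp to within one base-learner, and the bound holds even if coverage is required only for i.i.d.\ data. Under exchangeability, about $2n/K$ base-learners make it minimax optimal to ignore the data. On the same problems, nine separate calibration points yield a 90\% conformal interval that has length zero with probability arbitrarily close to one.
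\end{abstract}

\begin{keywords}
Conformal prediction, stacking, cross-validation, minimax lower bounds, exchangeability.
\end{keywords}

\section{Introduction}\label{sec:intro}

Full conformal prediction \citep{vovk2005} pays for its coverage guarantee with repeated model fits, and its inductive version \citep{papadopoulos} pays with a calibration sample. Cross-conformal prediction \citep{vovk2015} and CV+ \citep{barber} show that, for a single learner, the fits of ordinary cross-validation suffice if the error bound may roughly double. For a stack of learners \citep{wolpert,breiman}, \citet{marques} proposes to apply full conformal prediction to the linear meta-learner alone, using the out-of-fold predictions both to fit the weights and to calibrate. He proves exact validity for an oracle stack trained with the future response, and approximate validity for the feasible stack under a stability hypothesis. Later finite-sample guarantees use more resources. The tournament correction of \citet{tournament} deletes each observation in turn from the whole training process, and the finite-sample bounds for the conformalized super learner \citep{wu} rely on a calibration sample.

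Here we ask whether some other use of the feasible stack's fits could dispense with both the stability hypothesis and the calibration sample. We show that this is impossible once the base-learners outnumber the observations in \emph{one fold}, no matter how many folds there are. The reason is that a stack which errs on new data can produce almost the same distribution of predictions as a perfect one. This holds jointly for all fitted models, at all training points and at the future point.

Known counterexamples to marginal or training-conditional coverage \citep{barber,bian} concern particular methods, whereas our bounds apply to all procedures using the given fits. Comparing indistinguishable learners is the strategy of \citet{kim} and \citet{luo}, who limit black-box tests of stability and of average risk. Their obstacle is a shortage of independent training sets, which does not prevent marginal coverage. \citet{jacobs} observes that leakage through illegitimate features can be invisible in a model's outputs; our learners are evaluated in the same way on held-out and future points. The closest antecedent of our mechanism is the observation of \citet{catboost} that a leave-one-out target statistic reveals the omitted label to a second-stage model. We know of no earlier lower bound for all prediction sets computed from a cross-validated stack.

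Section \ref{sec:setting} defines the class of procedures and records what one fold, or a small calibration sample, can achieve. Section \ref{sec:interp} gives the lower bound for i.i.d.\ data at the sharp threshold. Section \ref{sec:gauss} gives a second construction, under exchangeability, which determines the minimax size exactly for large libraries and also applies to libraries smaller than a fold. Section \ref{sec:conclusion} discusses the scope of the results.

\section{Cross-fitted procedures}\label{sec:setting}

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be random pairs in $\R\times[0,1]$. The first $n=Kt$ of them form the training sample $T$. They are divided uniformly at random, independently of the data, into $K\geq2$ folds $I_1,\dots,I_K$ of size $t$. Write $T_k$ for $T$ without fold $k$, and put $T_0=T$. A library of $M$ base-learners is a measurable map $\hat\mu(S,x)\in\R^M$ that is invariant under permutations of the training sample $S$. An \textit{instance} consists of a data distribution and a library. The out-of-fold predictions are $Z_i=\hat\mu(T_k,X_i)$, for $i\in I_k$, and we set $Z_{n+1}=\hat\mu(T,X_{n+1})$.

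The \textit{record} of the stack consists of $T$, $X_{n+1}$, the folds, and all the predictions
\[
  \hat\mu(T_k,X_i),\qquad k=0,\dots,K,\quad i=1,\dots,n+1.
\]
A \textit{cross-fitted procedure} maps the record, and possibly independent random numbers, to a set $C\subset[0,1]$. We assume that the indicator of $y\in C$ is jointly measurable, and denote the Lebesgue measure of $C$ by $|C|$. The feasible stack of \citet{marques} is such a procedure, for any meta-learner and any conformity score. So are variants that send the future point through one or all of the fold models, inflate the intervals, or run diagnostics on the record.

Fix $0<\alpha<1$. A procedure is \textit{valid for exchangeable data} if $\Pr(Y_{n+1}\in C)\geq1-\alpha$ on every instance with exchangeable data. Validity for i.i.d.\ data is defined likewise and is a weaker requirement. Returning $[0,1]$ with probability $1-\alpha$, and the empty set otherwise, is valid and has expected size $1-\alpha$.

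We measure size on problems that should be easy. An instance is \textit{realizable} if its data are i.i.d.\ and there is a $\theta\in\R^M$ such that, for almost every data pair $(x,y)$,
\[
  \theta^\top\hat\mu(S,x)=y\qquad\text{for all } S.
\]
It is \textit{$\delta$-exact} if, in addition, $Z_{n+1}$ lies in the span of $Z_1,\dots,Z_n$ with probability at least $1-\delta$. On this event, any least squares weights $\hat\theta$ computed from $\{(Z_i,Y_i)\}_{i=1}^n$ satisfy $\hat\theta^\top Z_{n+1}=Y_{n+1}$, because $\hat\theta-\theta$ is orthogonal to $Z_1,\dots,Z_n$.

Such instances are indeed easy with a calibration sample. Keep the same fits and the same $\hat\theta$, and take $m=\lceil1/\alpha\rceil-1$ further pairs, so that $m=9$ for $\alpha=0.1$. Center an interval at $\hat\theta^\top Z_{n+1}$, with radius equal to the largest absolute residual of $\hat\theta^\top\hat\mu(T,\cdot)$ on these pairs. This inductive conformal interval has coverage at least $m/(m+1)\geq1-\alpha$ for all exchangeable data. On a $\delta$-exact instance it equals $\{Y_{n+1}\}$ with probability at least $1-(m+1)\delta$.

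For a small library, one fold can replace the calibration sample. The next statement uses a counting argument familiar from sample compression \citep{littlestone}. All proofs are in the Appendix.

\begin{proposition}\label{prop:onefold}
Let $C$ be the set of $y\in[0,1]$ for which $(\hat\mu(T_1,X_{n+1}),y)$ lies in the span of $\{(Z_i,Y_i):i\in I_1\}$. For exchangeable data,
\[
  \Pr(Y_{n+1}\in C)\geq1-\frac{M+1}{t+1}.
\]
On every realizable instance, $C$ almost surely contains at most one point.
\end{proposition}

\section{Interpolating stack}\label{sec:interp}

Proposition \ref{prop:onefold} discards $K-1$ folds, and one might hope that using them would replace $t$ by $n$ in its bound. Our first main result says that for $M>t$ no positive coverage level is compatible with vanishing size.

\begin{proposition}\label{prop:iid}
Suppose that $M\geq t+1$, and let $C$ be a cross-fitted procedure that is valid for i.i.d.\ data. For every $\epsilon>0$, there is an $\epsilon$-exact instance on which
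\[
  \E|C|\geq c(\alpha):=\max\left\{1-6\sqrt\alpha,\ \left(\frac{1-\alpha}{6}\right)^5\right\}.
\]
\end{proposition}

We have not optimized $c(\alpha)$. It is positive for every $\alpha<1$, tends to one as $\alpha\to0$, and does not depend on $n$, $K$ or $M$. For leave-one-out stacking, the bound applies to two base-learners and arbitrarily large samples.

To see that the threshold is sharp, consider procedures that return sets of size zero on realizable instances. For $M\leq t-1$, Proposition \ref{prop:onefold} gives one with positive worst-case coverage. For $M\geq t+1$, every such procedure has worst-case coverage zero.

The construction hides an interpolating regression inside the stack. Start from a fixed predictor with errors $e$, and attach $n$ irrelevant Gaussian features to each point. A fold model has $n-t$ training points. It regresses $e$, and each of the first $t$ features, on the last $n-t$ features, and reports the corrected predictor together with the $t$ feature residuals. By the partitioned regression identity of \citet{frisch} and \citet{lovell}, a single choice of weights completes all $K$ partial fits to the same interpolant of the $n$ training points. Hence the meta-learner has $n$ zero residuals with only $t+1$ weights, and all fold models agree on the future prediction, which is wrong. A large random shear of the base predictions then makes this record nearly indistinguishable from the one obtained with $e=0$, in which the prediction is right.

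\section{Gaussian stack}\label{sec:gauss}

The out-of-fold vectors of Section \ref{sec:interp} are dependent and heavy-tailed, so a procedure might still hope to trust records that look ordinary. Under exchangeability, which is the setting of \citet{marques}, even a plain noiseless regression can be imitated. For a unit vector $u\in\R^d$, define the Gaussian distribution
\[
  \nu_\sigma(u,y)=\mathcal{N}\!\left(yu,\ \sigma^2(I-uu^\top)\right).
\]
A vector $w$ with this distribution satisfies $u^\top w=y$. In the next result, a fraction $p$ of the points receive held-out predictions of this form, with independent noise in every fit. The remaining points are predicted correctly by the first base-learner.

\begin{proposition}\label{prop:exch}
Let $r\geq1$ be an integer, $M\geq2r+1$ and $0<p\leq1$, and let $C$ be a cross-fitted procedure that is valid for exchangeable data. For every $\epsilon>0$, there is a $\delta$-exact instance on which
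\[
  \E|C|\geq p-\alpha-K\Pr(\Bin(t,p)\geq r)-\epsilon,
\]
with $\delta=\Pr(\Bin(n,p)<2r)+(1-p)p^n+\epsilon$.
\end{proposition}

Take $p=1$ and $r=t+1$. If $M\geq2t+3$ and $n\geq2t+2$, we obtain
\[
  \inf_{C\ \mathrm{valid}}\ \sup_{\epsilon\text{-exact instances}}\E|C|=1-\alpha\qquad\text{for every }\epsilon>0.
\]
Thus the rule that ignores the data is minimax among cross-fitted procedures. On the same instances, the calibrated interval of Section \ref{sec:setting}, intersected with $[0,1]$, has expected size at most $(m+1)\epsilon$.

Smaller values of $p$ reach smaller libraries. Let $t\to\infty$ with $M/t\to\kappa\in(0,2]$, $K\geq3$ and $\log K=o(t)$. Choose $r=\lfloor(M-1)/2\rfloor$ and $\kappa/3<p<\kappa/2$. By Hoeffding's inequality, both binomial terms vanish. Letting $p$ approach $\kappa/2$, every valid procedure has expected size at least $\kappa/2-\alpha-o(1)$ on some $o(1)$-exact instance. In the other direction, Proposition \ref{prop:onefold} attains size zero when $\kappa<\alpha$. The largest library that admits valid sets of size zero therefore has asymptotically between $\alpha n/K$ and $2\alpha n/K$ members. In this sense, the $K$ folds together are worth at most two of them.

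The imitation uses a finite population in random order. Each unit $j$ has its own weight vector $u_j$ and a false response. A fold model can tell which $t+1$ units are missing from its training sample, but not which of them is the future one. It prepares for all cases at once: for each missing $j$, the weights $u_j$ return the false response at $j$ and the true responses at the other missing units. The future unit is the only one missing from every fit, so its weights fit all the folds, and the meta-learner selects them. The work in the proof is to impose these constraints while keeping the predictions nearly independent and Gaussian. A calibration sample defeats the construction because it makes other units missing from every fit as well.

\section{Concluding remarks and open questions}\label{sec:conclusion}

Two natural restrictions leave the obstacle in place. The first is to ask for small sets only when a convex combination of the base-learners is perfect. The predictions in the proof of Proposition \ref{prop:exch} have the form $(z,w)\in\R\times\R^{2r}$, with weights $(1,u)$ and $\|u\|_2=1$. Replace them by $L(z,w,-w)$, with $L=1+\sqrt{2r}$. The weights $(1,u^+,u^-)/L$ are nonnegative and sum to at most one, and the remainder can be split equally between the coordinates $w_1$ and $-w_1$. So the bound holds for convex weights when $M\geq4r+1$.

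The second is to require validity only for base-learners whose predictions change by at most a prescribed positive amount between training samples. Our random libraries take finitely many values, so a small fixed scale factor puts them in this class with probability arbitrarily close to one, while the weights absorb the factor. This does not contradict the approximate validity result of \citet{marques}, whose hypothesis concerns the conformity scores after the meta-learner has been fitted.

Our libraries are adversarial, and the bounds say nothing against stacks with a few base-learners and large folds, such as those in his experiments. They also do not cover procedures that make additional fits, such as nested cross-validation. We leave open the boundary case $M=t$ in Section \ref{sec:interp}, and the exact constant between $\alpha n/K$ and $2\alpha n/K$ in Section \ref{sec:gauss}.

\begin{thebibliography}{99}

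\bibitem[Barber et~al.(2021)]{barber}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{The Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Bhattacharyya et~al.(2026)]{tournament}
A.~Bhattacharyya, B.~Zhang, and R.~F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200, 2026.

\bibitem[Bian and Barber(2023)]{bian}
M.~Bian and R.~F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}, 17(2):2044--2066, 2023.

\bibitem[Breiman(1996)]{breiman}
L.~Breiman. Stacked regressions. \emph{Machine Learning}, 24:49--64, 1996.

\bibitem[Frisch and Waugh(1933)]{frisch}
R.~Frisch and F.~V. Waugh. Partial time regressions as compared with individual trends. \emph{Econometrica}, 1(4):387--401, 1933.

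\bibitem[Jacobs(2026)]{jacobs}
L.~A. Jacobs. A prior-free blind detection of information leakage from model predictions. arXiv:2606.11267, 2026.

\bibitem[Kim and Barber(2023)]{kim}
B.~Kim and R.~F. Barber. Black-box tests for algorithmic stability. \emph{Information and Inference}, 12(4):2690--2719, 2023.

\bibitem[Littlestone and Warmuth(1986)]{littlestone}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

\bibitem[Lovell(1963)]{lovell}
M.~C. Lovell. Seasonal adjustment of economic time series and multiple regression analysis. \emph{Journal of the American Statistical Association}, 58:993--1010, 1963.

\bibitem[Luo and Barber(2024)]{luo}
Y.~Luo and R.~F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

\bibitem[Marques~F.(2025)]{marques}
P.~C. Marques~F. Stacked conformal prediction. In \emph{Conformal and Probabilistic Prediction with Applications}, PMLR 266, 2025. arXiv:2505.12578.

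\bibitem[Papadopoulos et~al.(2002)]{papadopoulos}
H.~Papadopoulos, K.~Proedrou, V.~Vovk, and A.~Gammerman. Inductive confidence machines for regression. In \emph{European Conference on Machine Learning}, pages 345--356, 2002.

\bibitem[Prokhorenkova et~al.(2018)]{catboost}
L.~Prokhorenkova, G.~Gusev, A.~Vorobev, A.~V. Dorogush, and A.~Gulin. CatBoost: unbiased boosting with categorical features. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Vovk(2015)]{vovk2015}
V.~Vovk. Cross-conformal predictors. \emph{Annals of Mathematics and Artificial Intelligence}, 74:9--28, 2015.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wolpert(1992)]{wolpert}
D.~H. Wolpert. Stacked generalization. \emph{Neural Networks}, 5(2):241--259, 1992.

\bibitem[Wu et~al.(2026)]{wu}
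Z.~Wu, F.~Leisen, M.-A. Luque-Fernandez, and F.~J. Rubio. Conformalized super learner. arXiv:2604.22391, 2026.

\end{thebibliography}

\newpage

\appendix

\section*{Appendix: Proofs}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:onefold}}

\begin{proof}
Given the folds, the $t+1$ vectors $(\hat\mu(T_1,X_i),Y_i)$, for $i\in I_1\cup\{n+1\}$, are exchangeable, because permuting these pairs leaves $T_1$ unchanged. Call one of them isolated if it is outside the span of the other $t$. The isolated vectors are linearly independent in $\R^{M+1}$, so there are at most $M+1$ of them. The future response is missed exactly when its vector is isolated, which therefore has probability at most $(M+1)/(t+1)$. On a realizable instance, the span defining $C$ is contained in $\{(z,y):y=\theta^\top z\}$, so $C$ has at most one point.
\end{proof}

Both lower bounds draw an instance at random by drawing a finite \textit{table} of random variables. Once the table is fixed, the library is deterministic and symmetric. A coverage guarantee for every instance also holds on average over tables. If $M$ exceeds the number of base-learners constructed, we add base-learners that are identically zero. We write $\TV$ for total variation distance.

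\renewcommand{\proofname}{Proof of Proposition \ref{prop:iid}}

\begin{proof}
\textit{The instances.} Fix $s\geq0$, $\sigma>0$ and an integer $N>n$. The table consists of the following independent variables. There is one vector $\beta\sim\mathcal N(0,\sigma^2I)$ in $\R^t$. Each unit $\ell=1,\dots,N$ has $x_\ell$ and $y_\ell$ uniform on $[0,1]$, a standard Gaussian row vector $v_\ell=(f_\ell,g_\ell)\in\R^t\times\R^{n-t}$, and a centered Cauchy variable $e_\ell$ with scale $s/(n+1)$. For $s=0$, we take $e_\ell=0$. Given the table, the data are i.i.d.\ uniform draws from the $N$ pairs $(x_\ell,y_\ell)$.

The $x_\ell$ are almost surely distinct, so they identify the units. For a sample $S$ of distinct units, let $v_S$, $f_S$, $g_S$ and $e_S$ be obtained by stacking the corresponding rows. All matrices inverted below are almost surely invertible. If $S$ consists of $n-t$ distinct units, put
\[
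  w_S(\ell)=f_\ell-g_\ell g_S^{-1}f_S,\qquad \tilde e_S(\ell)=e_\ell-g_\ell g_S^{-1}e_S.
\]
If $S$ consists of $n$ distinct units, let $(b_S,\gamma_S)$ be the solution of $f_Sb_S+g_S\gamma_S=e_S$, and put
\[
  w_S(\ell)=f_\ell,\qquad \tilde e_S(\ell)=e_\ell-g_\ell\gamma_S.
\]
For any other $S$, put $w_S(\ell)=f_\ell$ and $\tilde e_S(\ell)=0$. None of these quantities depends on the order of $S$. The library is
\[
  \hat\mu(S,x_\ell)=\bigl(y_\ell-\tilde e_S(\ell)-w_S(\ell)\beta,\ w_S(\ell)\bigr)\in\R^{t+1},
\]
with $\hat\mu(S,x)=0$ at all other $x$.

Let $D$ be the event that the $n+1$ sampled units are distinct. It is independent of the table, and $\Pr(D^c)\leq n(n+1)/(2N)$.

For $s=0$, the instance is realizable with $\theta=(1,\beta)$. Consider any choice of distinct units and folds. The $t\times t$ matrix with rows $w_{T_1}(i)$, for $i\in I_1$, is a Schur complement of $g_{T_1}$ in $v_T$, so it is invertible. The vector of training responses has a density in $\R^n$ and is independent of the $v_\ell$. As $n>t$, it almost surely lies outside the column space of the $n\times t$ matrix of out-of-fold $w$'s. Hence $Z_1,\dots,Z_n$ span $\R^{t+1}$. There are finitely many choices of units and folds, so almost every table with $s=0$ gives a $\Pr(D^c)$-exact instance.

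\medskip\noindent\textit{The record.} Until the last step, we condition on $D$ and average over tables. The sampled units, which we relabel $1,\dots,n+1$, then have independent attributes with the distributions above. Write $b=b_T$ and $\gamma=\gamma_T$. For $k\geq1$, the equation $e_{T_k}=f_{T_k}b+g_{T_k}\gamma$ gives $g_{T_k}^{-1}e_{T_k}=g_{T_k}^{-1}f_{T_k}b+\gamma$. Therefore
\[
  \tilde e_{T_k}(i)-w_{T_k}(i)\,b=e_i-f_ib-g_i\gamma,
\]
and this also holds for $k=0$, by definition. The right-hand side is zero for $i\leq n$. For $i=n+1$ it equals $-\xi$, where
\[
  \xi=\lambda e_T-e_{n+1},\qquad \lambda=v_{n+1}v_T^{-1}.
\]
Consequently, for all $k=0,\dots,K$ and $i=1,\dots,n+1$,
\[
  \hat\mu(T_k,x_i)=\bigl(y_i+\xi\,\mathbf 1\{i=n+1\}-w_{T_k}(i)(\beta+b),\ w_{T_k}(i)\bigr).
\]
Let $\Omega$ collect the folds, $x_1,\dots,x_{n+1}$, $y_1,\dots,y_n$, $v_1,\dots,v_{n+1}$ and the random numbers of the procedure. The last display shows that the prediction set has the form $\Gamma(\Omega,\beta+b,y_{n+1}+\xi)$, for a map $\Gamma$ that does not depend on $s$. For $s=0$, it is
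\[
  C_0=\Gamma(\Omega,\beta,y_{n+1}).
\]

Now let $s>0$. Given $\Omega$, the variable $\xi$ is independent of $(\beta,y_{n+1})$ and is Cauchy with scale $s/R$, where $R=(n+1)/(1+\|\lambda\|_1)$. The vector $(\lambda,-1)$ spans the left kernel of an $(n+1)\times n$ standard Gaussian matrix, which is a uniformly distributed line. Hence $R$ has the distribution of $(n+1)|G_{n+1}|/\sum_{i=1}^{n+1}|G_i|$, for independent standard normal $G_i$. By symmetry, $\E R=1$. For $0<x\leq1$, this ratio is at most $x$ only if $|G_{n+1}|\leq(x/n)\sum_{i=1}^n|G_i|$, an event of probability at most $2x/\pi$. Thus
\begin{equation}\label{eq:tails}
  \Pr(R\leq x)\leq x\quad\text{and}\quad\Pr(R\geq1/x)\leq x,\qquad\text{for all }x>0.
\end{equation}

\medskip\noindent\textit{The comparison.} The vector $\beta$ is independent of $(\Omega,b,\xi,y_{n+1})$. Replacing $\beta+b$ by $\beta$ therefore changes the distribution of $(\Omega,\beta+b,\xi,y_{n+1})$ by at most $\E\min\{1,\|b\|_2/\sigma\}$ in total variation, which tends to zero as $\sigma\to\infty$. By validity, the miscoverage probability given $D$ is at most $\alpha/\Pr(D)$. So, for fixed $s>0$ and $\eta>0$, and all large enough $\sigma$ and $N$,
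\[
  \Pr\bigl(y_{n+1}\notin\Gamma(\Omega,\beta,y_{n+1}+\xi)\bigr)\leq\alpha+\eta.
\]
With $q_\tau(x)=\tau/(\pi(\tau^2+x^2))$, the left-hand side equals
\[
  \E\int_0^1\!\int_\R\mathbf 1\{y\notin\Gamma(\Omega,\beta,y')\}\,q_{s/R}(y-y')\,dy'\,dy.
\]
Restrict $y'$ to $[0,1]$. Integration over $y'$ is then an expectation over a uniform variable independent of $(\Omega,\beta)$, which we may take to be $y_{n+1}$. This gives
\begin{equation}\label{eq:key}
  \E\int_{[0,1]\setminus C_0}q_{s/R}(y-y_{n+1})\,dy\leq\alpha+\eta.
\end{equation}
We apply \eqref{eq:key} twice, with $\sigma$ and $N$ large enough for both uses.

First take $s=1$ and $\eta=\alpha/4$. The integrand is at least $F=1/(\pi(R+1/R))$. If $F\leq x$, then $R\leq2\pi x$ or $R\geq1/(2\pi x)$, so $\Pr(F\leq x)\leq4\pi x$ by \eqref{eq:tails}. Putting $J=1-|C_0|\in[0,1]$, we have
\[
  \frac{5\alpha}{4}\geq\E[JF]=\int_0^\infty\E\bigl[J\,\mathbf 1\{F>x\}\bigr]\,dx\geq\int_0^\infty(\E J-4\pi x)_+\,dx=\frac{(\E J)^2}{8\pi}.
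\]
Hence $\E|C_0|\geq1-\sqrt{10\pi\alpha}$.

Next put $\rho=(1-\alpha)/6$, and take $s=\rho^3$ and $\eta=\rho$. The expected mass of $q_{s/R}(\cdot-y_{n+1})$ outside $[0,1]$ is
\[
  \Pr(y_{n+1}+\xi\notin[0,1])=\E\min\{1,|\xi|\}\leq3\rho.
\]
Indeed, $\xi=s\zeta/R$ with $\zeta$ standard Cauchy, so $|\xi|\leq\rho$ unless $|\zeta|>1/\rho$ or $R\leq\rho$, and each of these events has probability at most $\rho$. Since $q_{s/R}\leq R/(\pi s)$, the expected mass on $C_0$ is at most
\[
  \Pr(R\geq1/\rho)+\frac{\E|C_0|}{\pi\rho s}\leq\rho+\frac{\E|C_0|}{\pi\rho^4}.
\]
Now \eqref{eq:key} yields $1-4\rho-\E|C_0|/(\pi\rho^4)\leq\alpha+\rho$, that is, $\E|C_0|\geq\pi\rho^5$.

\medskip\noindent\textit{Choosing an instance.} Without conditioning on $D$, the average of $\E|C|$ over tables with $s=0$ is at least
\[
  \Pr(D)\max\bigl\{1-\sqrt{10\pi\alpha},\ \pi\rho^5\bigr\}.
\]
Because $10\pi<36$ and $\pi>1$, this exceeds $c(\alpha)$ for large $N$, and we can also arrange $\Pr(D^c)\leq\epsilon$. A set of tables of positive probability then has $\E|C|\geq c(\alpha)$, and almost all of them give $\epsilon$-exact instances.
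\end{proof}

For Proposition \ref{prop:exch}, we need one random matrix that looks Gaussian relative to each of several independent weight vectors.

\begin{lemma}\label{lmm:coupling}
Let $1\leq a\leq d/2$, let $u_1,\dots,u_a$ be independent uniform unit vectors in $\R^d$, and fix $B\in[0,1]^{a\times a}$ and $\sigma>0$. From these and independent randomness, one can generate a $d\times a$ matrix $W$ such that, for every $j=1,\dots,a$,
\[
  \E\,\TV\!\left(\mathrm{Law}(W\mid u_j),\ \bigotimes_{i=1}^a\nu_\sigma(u_j,B_{ji})\right)\leq\eta_d(\sigma),
\]
where the product is over columns. The bound $\eta_d(\sigma)$ does not depend on $a$ or $B$, and tends to zero as $\sigma\to\infty$.
\end{lemma}

\renewcommand{\proofname}{Proof}

\begin{proof}
Let $U$ be the matrix with columns $u_1,\dots,u_a$. Given $U$, let $V$ be uniformly distributed among the $d\times a$ matrices with $V^\top V=I$ and $V^\top U=0$. Such matrices exist because $d-a\geq a$. Independently of $(U,V)$, let $G$ be the Gram matrix of $a$ independent standard Gaussian vectors in $\R^{d-1}$. As $d-1\geq a$, this Wishart matrix has a density on the space of symmetric matrices. Define
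\[
  W=U(U^\top U)^{-1}B+\sigma VG^{1/2},
\]
so that $U^\top W=B$.

Fix $j$, let $B_j$ be the $j$-th row of $B$, and put $H=W-u_jB_j$. Then $H^\top u_j=0$ and $H=P+\sigma VG^{1/2}$, where $P=(I-u_ju_j^\top)U(U^\top U)^{-1}B$. The columns of $P$ lie in the column space of $U$. Hence, with $\|\cdot\|$ the operator norm,
\[
  H^\top H=\sigma^2G+P^\top P,\qquad \|P^\top P\|\leq a^2\|(U^\top U)^{-1}\|.
\]
Under the target distribution, the columns of $H$ are independent $\nu_\sigma(u_j,0)$ vectors given $u_j$, and $H^\top H$ is distributed as $\sigma^2G$.

Under both distributions, the law of $(u_j,H)$ is invariant under orthogonal transformations of $\R^d$. Two pairs $(u,H)$ with $\|u\|_2=1$, $H^\top u=0$ and the same $H^\top H$ differ by such a transformation. Both laws are therefore obtained from the law of $H^\top H$ by the same operation: apply a uniformly random orthogonal matrix to a fixed representative with that Gram matrix. For the representative, take the last coordinate vector together with $(H^\top H)^{1/2}$ padded with zero rows. It follows that the total variation distance between the two laws of $(u_j,H)$ is at most the distance between the two laws of $H^\top H$.

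Let $\omega(x)$ be the supremum of $\TV(\mathrm{Law}(G+\Delta),\mathrm{Law}(G))$ over symmetric $\Delta$ with $\|\Delta\|\leq x$. Translation is continuous in $L^1$, so $\omega(x)\to0$ as $x\to0$. Since $G$ is independent of $U$, the distance in question is at most
\[
  \E\,\omega\!\left(a^2\|(U^\top U)^{-1}\|/\sigma^2\right),
\]
which tends to zero by bounded convergence. Let $\eta_d(\sigma)$ be its maximum over $a\leq d/2$. Finally, the two joint laws have the same marginal for $u_j$, so their distance equals the expected distance between the conditional laws.
\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:exch}}

\begin{proof}
Put $d=2r$. We use two kinds of table. In both, each unit $\ell$ has $x_\ell$ and $y_\ell$ uniform on $[0,1]$ and is \textit{marked} with probability $p$, all independently. Both also contain a vector $w_{A,\ell}\in\R^d$ for every set $A$ of units and every marked $\ell\in A$. Let $A(S)$ be the set of units whose features do not occur in $S$. The library is
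\[
  \hat\mu(S,x_\ell)=
  \begin{cases}
    (0,w_{A(S),\ell}) & \text{if $\ell$ is marked and $\ell\in A(S)$},\\
    (y_\ell,0) & \text{otherwise},
  \end{cases}
\]
with $\hat\mu(S,x)=0$ at all other $x$. It is symmetric in $S$.

We compare both constructions with the following \textit{reference distribution} of the record. There are $n+1$ units with independent attributes as above, and an independent uniform unit vector $u\in\R^d$. If unit $i$ is marked and absent from $T_k$, the $k$-th fit predicts $(0,w)$ at $x_i$, with $w\sim\nu_\sigma(u,y_i)$, conditionally independently over all such $(k,i)$. Every other prediction at $x_i$ is $(y_i,0)$. Let $\Lambda_\sigma$ be the expected size of $C$ under this distribution.

\medskip\noindent\textit{The exchangeable instances.} Take $n+1$ units. Give each of them two more independent attributes, a false response $y'_\ell$ uniform on $[0,1]$ and a uniform unit vector $u_\ell\in\R^d$. For each set $A$ with between $1$ and $r$ marked units, generate the vectors $w_{A,\ell}$ as the columns of the matrix in Lemma \ref{lmm:coupling}. Use the $u_\ell$ of those marked units, fresh randomness for each $A$, and
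\[
  B_{ji}=
  \begin{cases}
    y_i & \text{if } i\neq j,\\
    y'_i & \text{if } i=j.
  \end{cases}
\]
For the other sets $A$, let the vectors be zero. Given the table, the data are the $n+1$ pairs $(x_\ell,y_\ell)$ in uniformly random order, so they are exchangeable.

Average over tables and condition on the order and the folds. Label the units by their positions. Then $A(T_0)=\{n+1\}$, and $A(T_k)=I_k\cup\{n+1\}$ for $k\geq1$. Let $\Xi$ be the event that unit $n+1$ is marked and every fold has at most $r-1$ marked units. By the union bound,
\[
  \Pr(\Xi)\geq p-K\Pr(\Bin(t,p)\geq r).
\]

Condition further on marks for which $\Xi$ holds, and on all the $x_i$, $y_i$ and $y'_i$. The sets $A(T_0),\dots,A(T_K)$ are distinct, and any two of them share only unit $n+1$. Their $K+1$ matrices are therefore conditionally independent given $u_{n+1}$. Apply Lemma \ref{lmm:coupling} to each of them, with $j$ corresponding to unit $n+1$. At a total variation cost of at most $(K+1)\eta_d(\sigma)$, we may replace all their columns by conditionally independent vectors, with distribution $\nu_\sigma(u_{n+1},y_i)$ for a training unit $i$ and $\nu_\sigma(u_{n+1},y'_{n+1})$ for the future unit.

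After this replacement, the record on $\Xi$ follows the reference distribution, with $u_{n+1}$ in the role of $u$ and $y'_{n+1}$ in the role of the future response. The true response $y_{n+1}$ is uniform and independent of this record, so it falls in $C$ with conditional probability $|C|$. Validity gives
\[
  1-\alpha\leq\Pr(\Xi^c)+\Lambda_\sigma+(K+1)\eta_d(\sigma).
\]
Fix $\sigma$ with $(K+1)\eta_d(\sigma)\leq\epsilon/2$. Then
\begin{equation}\label{eq:reference}
  \Lambda_\sigma\geq p-\alpha-K\Pr(\Bin(t,p)\geq r)-\epsilon/2.
\end{equation}

\medskip\noindent\textit{The realizable instances.} Now take $N$ units and a single uniform unit vector $u$, and draw all the vectors $w_{A,\ell}\sim\nu_\sigma(u,y_\ell)$ conditionally independently. Given the table, the data are i.i.d.\ uniform draws from the $N$ pairs. The instance is realizable with $\theta=(1,u)$. Let $D$ be the event that the $n+1$ sampled units are distinct. Given $D$, the sets $A(T_k)$ are distinct, so the record, averaged over tables, has exactly the reference distribution. The average of $\E|C|$ over tables is thus at least $\Lambda_\sigma-\Pr(D^c)$.

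It remains to check exactness. Given $u$ and the marks, vectors $w_{A,\ell}$ belonging to distinct units are independent. Each has a density in $\R^d$, since its component along $u$ is the uniform variable $y_\ell$. So, for almost every table, any $d$ vectors belonging to distinct units span $\R^d$, and no $y_\ell$ is zero. For such a table, on $D$, the vector $Z_{n+1}$ lies in the span of $Z_1,\dots,Z_n$ unless fewer than $d$ training units are marked, or the future unit is the only unmarked one in the sample. If $\hat p$ is the fraction of marked units in the table, the instance is therefore $\hat\delta$-exact, with
\[
  \hat\delta=\Pr(D^c)+\Pr(\Bin(n,\hat p)<2r)+(1-\hat p)\hat p^{\,n}.
\]
As $N\to\infty$, we have $\Pr(D^c)\to0$ and $\hat p\to p$ in probability. The tables with $\hat\delta>\delta$ then have vanishing probability, and since $|C|\leq1$, discarding them has a vanishing effect on the average size. For large $N$, some remaining table has $\E|C|\geq\Lambda_\sigma-\epsilon/2$. Together with \eqref{eq:reference}, this completes the proof.
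\end{proof}

\end{document}
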